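# Multi-Output Observer Design over Quaternions: Attainable Jordan Forms and the Manifold of Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve observer pole placement over the quaternions at the level of Jordan forms. The plant may have any number of independent outputs and need not be observable. An Ackermann formula with quaternionic matrix coefficients produces every gain, and explicit inequalities decide which Jordan forms the error matrix can have. The gains producing an attainable form constitute a connected manifold, whose dimension we compute. For observable plants this manifold is also simply connected. The corresponding real gain sets can be disconnected, and the complex ones can fail to be simply connected.

## I. INTRODUCTION

A nonreal right eigenvalue over $\mathbb H$ is a whole sphere of similar quaternions. This has two consequences for observers: one output can support two Jordan blocks at such an eigenvalue, and the poles need not determine the gain, even with a single output.

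For an observable single-output pair $(A,C)$ of order $n$, with observability matrix $\mathcal O$, Sebek [1, Thm. 6] proved that
$$L=a_d(A)\,\mathcal O^{-1}e_n \tag{1}$$
gives $A-LC$ the eigenvalue classes of a monic *real* polynomial $a_d$ of degree $n$. Quaternionic targets are treated there by a coefficient update in companion coordinates. The single-input feedback version is in [2]. Linear systems over $\mathbb H$ were studied earlier by Hazewinkel, Lewis and Martin [3], and cyclic matrices over division rings by Bolotnikov [4].

In this paper, $A\in\mathbb H^{n\times n}$ is arbitrary and $C\in\mathbb H^{p\times n}$ is only required to have full row rank. We extend (1) to this setting, with quaternionic coefficients, and parametrize all gains for which $A-LC$ is similar to a given matrix $F$ (Theorems 2 and 3). Such gains exist exactly when $p+1$ inequalities hold (Theorem 4). They then form a connected manifold of explicit dimension, which is simply connected if $(A,C)$ is observable (Theorem 5). In the setting of [1], it follows that (1) reaches precisely the targets whose gain is unique.

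Over fields, attainability was settled by Rosenbrock [5] for controllable pairs and by Zaballa [6] in general. Baragaña, Puerta and Zaballa [7] showed that the gains of a real controllable pair form a manifold, computed its dimension, and described it as an orbit space. Theorem 4 is the quaternionic counterpart of [5], [6], and we adopt the orbit-space viewpoint of [7]. The connectivity statements cannot be carried over from the real case, where they are false. To our knowledge, Theorems 4 and 5 are new.

## II. LINEAR ALGEBRA OVER QUATERNIONS

*Conventions.* Scalars act on $\mathbb H^n$ from the right. Ranks, and dimensions of subspaces of $\mathbb H^n$, are taken over $\mathbb H$. Dimensions of sets of matrices or parameters are real unless stated otherwise. We write $\sim$ for matrix similarity.

*Jordan form.* Let $J_m(\alpha)$ be the Jordan block with ones on the subdiagonal. Each square quaternionic matrix is similar to a direct sum of such blocks, with $\alpha$ in the closed upper half of $\mathbb C$, uniquely up to order [8]. Sums over $\alpha$ refer to these standard eigenvalues. Conjugation by $\mathbf j$ shows that $J_m(\alpha)\sim J_m(\bar\alpha)$.

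*Block counts.* Let $t_\alpha$ be the minimal polynomial of $\alpha$ over $\mathbb R$, and put $\epsilon_\alpha=\deg t_\alpha$. Thus $\epsilon_\alpha=1$ for real $\alpha$ and $\epsilon_\alpha=2$ otherwise. For $j\ge1$, let $w_j(F,\alpha)$ count the blocks of $F$ at $\alpha$ of size at least $j$. The matrix $P=t_\alpha(F)$ is the shift times a commuting invertible factor on these blocks, and is invertible on the blocks at other eigenvalues. Hence
$$w_j(F,\alpha)=\dim(\operatorname{im}P^{j-1}\cap\ker P)=\dim(\operatorname{im}P^{j-1}/\operatorname{im}P^{j}). \tag{2}$$

*Spectral components.* Let $F$ be in Jordan form. Write the part of a vector $g$ in the blocks at $\alpha$ as $g_\alpha=g'_\alpha+g''_\alpha\mathbf j$, with $g'_\alpha,g''_\alpha$ complex.

**(S)** An $F$-invariant subspace containing $g$ contains every $g_\alpha$. For nonreal $\alpha$ it also contains $g'_\alpha$ and $g''_\alpha$.

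Indeed, $F$ is complex-linear for right multiplication by $\mathbb C$, so an invariant subspace contains the generalized eigencomponents of its vectors. The component at a real $\alpha$ is $g_\alpha$. For nonreal $\alpha$, the components at $\alpha$ and $\bar\alpha$ are $g'_\alpha$ and $g''_\alpha\mathbf j$.

*Intertwiners.* The real vector space $\operatorname{Hom}(E,F)=\{Y:YE=FY\}$ satisfies
$$\dim\operatorname{Hom}(E,F)=\sum_{\alpha,j}\frac4{\epsilon_\alpha}\,w_j(E,\alpha)\,w_j(F,\alpha). \tag{3}$$
To see this, take $E,F$ in Jordan form and write $Y=Y'+Y''\mathbf j$. The equation splits into the complex equations $Y'E=FY'$ and $Y''\bar E=FY''$. Two blocks of sizes $m,m'$ with the same complex eigenvalue contribute $\min(m,m')$ complex parameters. Only real eigenvalues contribute to the second equation.

*General position.* We use the dimension theory of semialgebraic sets [9]. Such sets are finite unions of smooth submanifolds, so transversality [10] gives the following.

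**(G)** Let $\mathcal B$ be a closed semialgebraic subset of $\mathbb R^N$. If $\operatorname{codim}\mathcal B\ge2$, its complement is connected, and any loop in an open set can be deformed within that set to avoid $\mathcal B$. If $\operatorname{codim}\mathcal B\ge3$, its complement is simply connected.

## III. QUATERNIONIC MULTI-OUTPUT SYSTEMS AND OBSERVERS

*Model.* The plant and its observer are
$$\dot x=Ax+Bu,\quad y=Cx,\qquad \dot{\hat x}=A\hat x+Bu+L(y-C\hat x). \tag{4}$$
The error $e=x-\hat x$ obeys $\dot e=(A-LC)e$. For a target $F\in\mathbb H^{n\times n}$, put
$$\mathcal L(F)=\{L\in\mathbb H^{n\times p}:A-LC\sim F\}.$$
We call $F$ *attainable* if this set is nonempty.

*Standing assumption.* Throughout, $\operatorname{rank}C=p\ge1$. Appending dependent outputs only replaces $\mathcal L(F)$ by its product with a vector space.

*Observability indices.* Put $V_0=\mathbb H^n$ and, for $k\ge1$,
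$$V_k=\bigcap_{l<k}\ker CA^l,\qquad W_k=CA^{k-1}V_{k-1},\qquad r_k=\dim W_k.$$
The map $CA^{k-1}$ identifies $V_{k-1}/V_k$ with $W_k$. Since $AV_k\subset V_{k-1}$, we have $\mathbb H^p=W_1\supset W_2\supset\cdots$. The observability indices are $\kappa_i=\#\{k:r_k\ge i\}$, so $\kappa_1\ge\dots\ge\kappa_p\ge1$.

*Unobservable part.* The space $V_n=V_{n+1}$ is $A$-invariant. Let its dimension be $n_u$, let the columns of $T_u$ be a basis of it, and define $A_u$ by $AT_u=T_uA_u$. Then $n_u+\sum_i\kappa_i=n$. Observability means $n_u=0$.

*Duality.* Since $(A-BK)^*=A^*-K^*B^*$ and $F^*\sim F$, all results below also apply to state feedback with $B$ of full column rank.

## IV. BLOCK COMPANION FORM

We first construct the basis underlying Brunovský's form [11] over $\mathbb H$.

**Theorem 1** (*Chain basis*). There is a matrix $S=[s_1\ \cdots\ s_p]$ such that
$$\begin{aligned}
T&=[\,T_u\mid s_1\ \cdots\ A^{\kappa_1-1}s_1\mid\cdots\mid s_p\ \cdots\ A^{\kappa_p-1}s_p\,],\\
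\Gamma&=[\,CA^{\kappa_1-1}s_1\ \cdots\ CA^{\kappa_p-1}s_p\,]
\end{aligned} \tag{5}$$
are invertible, and the columns of $T$ other than the chain ends $A^{\kappa_i-1}s_i$ form a basis of $\ker C$.

*Proof.* Choose a basis $y_1,\dots,y_p$ of $\mathbb H^p$ whose first $r_k$ members span $W_k$ for every $k$. Since $y_i\in W_{\kappa_i}$, there is $s_i\in V_{\kappa_i-1}$ with $CA^{\kappa_i-1}s_i=y_i$. Thus $\Gamma$ is invertible.

For $i\le r_k$, the vector $A^{\kappa_i-k}s_i$ lies in $V_{k-1}$, and $CA^{k-1}$ sends it to $y_i$. These $r_k$ vectors therefore give a basis of $V_{k-1}/V_k$. Together with $T_u$, the vectors for $k\ge1$ form a basis of $V_0$, and those for $k\ge2$ form a basis of $V_1=\ker C$. ∎

Fix such an $S$. Let $e_{i,k}$ be the unit vector with $Te_{i,k}=A^ks_i$, for $0\le k<\kappa_i$.

**Definition 1** (*Admissible data and block companion matrix*). Let $H\in\mathbb H^{n_u\times p}$ and $D(\lambda)=\sum_k\lambda^kD_k\in\mathbb H[\lambda]^{p\times p}$. The pair $(D,H)$ is *admissible* if, for each $i$, row $i$ of $D(\lambda)-\operatorname{diag}(\lambda^{\kappa_1},\dots,\lambda^{\kappa_p})$ has degree less than $\kappa_i$.

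Its *block companion matrix* $A_{D,H}$ has first $n_u$ columns $\begin{bmatrix}A_u\\0\end{bmatrix}$, sends $e_{i,k}$ to $e_{i,k+1}$ for $k<\kappa_i-1$, and satisfies
$$A_{D,H}\,e_{j,\kappa_j-1}=-\begin{bmatrix}He_j\\0\end{bmatrix}-\sum_i\sum_{k<\kappa_i}e_{i,k}(D_k)_{ij}.$$

## V. OBSERVER GAINS VIA ACKERMANN'S FORMULA

The restriction to real coefficients in (1) disappears when the coefficients are written to the right of the vectors $s_i$.

**Theorem 2** (*Ackermann formula with quaternionic matrix coefficients*). The formula
$$L=\Big(\sum_kA^kSD_k+T_uH\Big)\Gamma^{-1} \tag{6}$$
is a bijection from admissible pairs $(D,H)$ onto $\mathbb H^{n\times p}$, and $T^{-1}(A-LC)T=A_{D,H}$.

*Proof.* Column by column, (6) reads
$$L\Gamma e_j-A^{\kappa_j}s_j=T_uHe_j+\sum_i\sum_{k<\kappa_i}A^ks_i(D_k)_{ij}.$$
The free entries of $(D,H)$ are thus the coordinates of the left sides in the basis $T$. This proves bijectivity.

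On the columns of $T$ lying in $\ker C$, the matrix $A-LC$ acts as $A$. It sends the $j$th chain end to $A^{\kappa_j}s_j-L\Gamma e_j$. These are the relations defining $A_{D,H}$. ∎

*Remark 1.* For an observable pair with $p=1$, take $s=\mathcal O^{-1}e_n$, so that $\Gamma=1$. For any monic $a_d=\sum_{k=0}^n\lambda^kd_k\in\mathbb H[\lambda]$, we obtain
$$L=\sum_{k=0}^nA^k\,\mathcal O^{-1}e_n\,d_k. \tag{7}$$
This is the coefficient update of [1, Thm. 5] in closed form, and it equals (1) for real $d_k$. The sum is the left tangential evaluation used in [4].

*Example 1.* The plant of [1, Ex. 1] has
$$A=\tfrac14\begin{bmatrix}-2+\mathbf j&\mathbf i\\ \mathbf i&-2-\mathbf j\end{bmatrix},\qquad C=[\,\mathbf j\ \ \mathbf k\,],\qquad s=\begin{bmatrix}-2\mathbf j\\2\mathbf k\end{bmatrix}.$$
No real quadratic has zeros in both classes $[-1+\mathbf i]$ and $[-2+\mathbf i]$. Formula (7), with $a_d=\lambda^2+(3-2\mathbf i)\lambda+1-3\mathbf i$, assigns them through
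$$L=\tfrac14\begin{bmatrix}5-4\mathbf i-\mathbf j-20\mathbf k\\-4-3\mathbf i-12\mathbf j-7\mathbf k\end{bmatrix}.$$

To prescribe a matrix $F$ instead of a polynomial, we use the Sylvester-equation approach [12], [7]. Let
$$\Theta=\operatorname{Hom}(A_u,F)\times\mathbb H^{n\times p}.$$
Write its elements as $\theta=(Y,G)$, with $G=[g_1\ \cdots\ g_p]$. For a vector $\eta$ of $p$ nonnegative integers with sum $n-n_u$, put
$$K_\eta(\theta)=[\,Y\mid g_1\ \cdots\ F^{\eta_1-1}g_1\mid\cdots\mid g_p\ \cdots\ F^{\eta_p-1}g_p\,]. \tag{8}$$
Let $\Theta_\eta$ be the open set on which $K_\eta$ is invertible. The group $\mathcal Z$ of invertible matrices commuting with $F$ acts on $\Theta_\eta$ by left multiplication.

**Theorem 3** (*All gains for a prescribed Jordan form*). The set $\mathcal L(F)$ consists of the gains $L(\theta)$, $\theta\in\Theta_\kappa$, defined by
$$L(\theta)\,\Gamma e_i=A^{\kappa_i}s_i-TK_\kappa(\theta)^{-1}F^{\kappa_i}g_i,\qquad i=1,\dots,p. \tag{9}$$
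Two parameters give the same gain if and only if they lie in the same $\mathcal Z$-orbit.

*Proof.* Let $\mathcal X$ be the real vector space of matrices $X$ for which $XA-FX$ vanishes on $\ker C$. Test this condition on the basis from Theorem 1. It says that $XT_u\in\operatorname{Hom}(A_u,F)$ and $XA^ks_i=F^kXs_i$ for $k<\kappa_i$. Hence $\theta\mapsto K_\kappa(\theta)T^{-1}$ is a $\mathcal Z$-equivariant linear isomorphism $\Theta\to\mathcal X$.

If $A-LC=X^{-1}FX$, then $X\in\mathcal X$. Conversely, for invertible $X\in\mathcal X$, the matrix $A-X^{-1}FX$ vanishes on $\ker C$, so it equals $LC$ for a unique $L$. Evaluation at the chain ends gives (9). Finally, $X^{-1}FX=X_1^{-1}FX_1$ exactly when $X_1X^{-1}\in\mathcal Z$. ∎

## VI. QUATERNIONIC JORDAN FORM ASSIGNMENT

It remains to decide when $\Theta_\kappa$ is nonempty. Define
$$h_k=\sum_{\alpha,j}\min\{\,w_j(F,\alpha),\ w_j(A_u,\alpha)+\epsilon_\alpha k\,\}. \tag{10}$$

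**Theorem 4** (*Attainable Jordan forms*). Let $\operatorname{rank}C=p$, with $(A,C)$ not necessarily observable. A matrix $F\in\mathbb H^{n\times n}$ is attainable if and only if
$$n_u+\kappa_1+\dots+\kappa_k\le h_k,\qquad k=0,1,\dots,p. \tag{11}$$
In that case, (9) is defined for all $\theta$ outside a proper real algebraic subset of $\Theta$.

The proof uses two lemmas. Let $N_k(\theta)$ be the smallest $F$-invariant subspace containing $\operatorname{im}Y$ and $g_1,\dots,g_k$.

**Lemma 1** (*Largest generated subspace*). For $0\le k\le p$, we have $\dim N_k(\theta)\le h_k$. Equality holds outside a proper real algebraic subset of $\Theta$.

*Proof.* *Upper bound.* Put $N=N_k(\theta)$ and $P=t_\alpha(F)$. The first expression in (2) gives $w_j(F|_N,\alpha)\le w_j(F,\alpha)$.

Division by the real polynomial $t_\alpha$ shows that $P^{j-1}N/P^jN$ is spanned by the image of $P^{j-1}\operatorname{im}Y$ and the vectors
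$$P^{j-1}F^lg_i,\qquad 0\le l<\epsilon_\alpha,\quad 1\le i\le k.$$
Since $PY=Yt_\alpha(A_u)$, that image is a quotient of $\operatorname{im}t_\alpha(A_u)^{j-1}/\operatorname{im}t_\alpha(A_u)^j$. The second expression in (2) therefore gives
$$w_j(F|_N,\alpha)\le w_j(A_u,\alpha)+\epsilon_\alpha k.$$
Summing the smaller of the two bounds proves $\dim N\le h_k$.

*A parameter attaining the bound.* Take $F$ and $A_u$ in Jordan form. At a given $\alpha$, let their block sizes be $m_1\ge m_2\ge\cdots$ and $\mu_1\ge\mu_2\ge\cdots$, respectively, padded with zeros. Let $f_l$ be the first unit vector of the $l$th block of $F$, or zero if that block is absent. Put $c=\epsilon_\alpha k$.

For $i\le k$, choose the $\alpha$-part of $g_i$ to be $f_i$ if $\alpha$ is real, and $f_{2i-1}+f_{2i}\mathbf j$ otherwise. By (S), $N_k$ contains the first $c$ blocks.

Let $Y$ map the $l$th block of $A_u$ into the $(c+l)$th block of $F$ by a real matrix of rank $\min(\mu_l,m_{c+l})$ that intertwines the shifts. This is a truncation or an embedding into the last coordinates. The $\alpha$-part of $N_k$ then has dimension at least
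$$\sum_{l\le c}m_l+\sum_{l\ge1}\min(\mu_l,m_{c+l}).$$
Exactly $\min\{w_j(F,\alpha),w_j(A_u,\alpha)+c\}$ of these summands are at least $j$. Summing over $j$ and $\alpha$ gives $\dim N_k\ge h_k$.

*Genericity.* The dimension of $N_k$ is the rank of the matrix formed by $Y$ and the $F^lg_i$ with $l<n$, $i\le k$. This matrix is real-linear in $\theta$. Its rank is below the maximum exactly where certain minors of its real representation vanish. ∎

Transferring one unit between two indices is the classical step in proofs of Rosenbrock's theorem. The next lemma measures how many parameters such a step can lose.

**Lemma 2** (*Unit transfer*). Suppose $\eta_a\ge\eta_b+2$, and put $\eta'=\eta-e_a+e_b$. Then $\Theta_\eta\setminus\Theta_{\eta'}$ has codimension at least four in $\Theta$.

*Proof.* Put $d=\eta_a-\eta_b-1$. For $q\in\mathbb H$, let $\sigma_q$ replace $g_b$ by $g_b+F^dg_aq$. This defines an action of the additive group $\mathbb H$ on $\Theta$.

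Take $\theta\in\Theta_\eta$, and let $W$ be the span of the $n-1$ columns common to $K_\eta$ and $K_{\eta'}$. For $l<\eta_b$, the action adds $F^{l+d}g_aq$ to the column $F^lg_b$. Since $l+d\le\eta_a-2$, these are elementary operations among the common columns. They preserve both $W$ and the invertibility of $K_\eta$.

The remaining column of $K_{\eta'}$ becomes
$$F^{\eta_b}g_b+F^{\eta_a-1}g_aq.$$
Since $F^{\eta_a-1}g_a$ spans $\mathbb H^n/W$, this column lies in $W$ for exactly one $q$. Thus $(\theta,q)\mapsto\sigma_q\theta$ is a semialgebraic bijection from $(\Theta_\eta\setminus\Theta_{\eta'})\times\mathbb H$ onto $\Theta_\eta$. Comparing dimensions proves the claim. ∎

*Proof of Theorem 4.* *Necessity.* By Theorem 3, there is $\theta\in\Theta_\kappa$. The first $n_u+\kappa_1+\dots+\kappa_k$ columns of $K_\kappa(\theta)$ are independent and lie in $N_k$. Lemma 1 gives (11).

*Extremal indices.* Now assume (11). Since always $h_0\le n_u$ and $h_p\le n$, we have $h_0=n_u$ and $h_p=n$. The integers $\delta_k=h_k-h_{k-1}$ are nonnegative and sum to $n-n_u$. We claim that
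$$\dim N_k(\theta)=h_k\ \text{ for }k=0,\dots,p\quad\Longrightarrow\quad\theta\in\Theta_\delta. \tag{12}$$
Indeed, the columns of $Y$ are then a basis of $N_0$. The quotient $N_k/N_{k-1}$ has dimension $\delta_k$ and is generated under $F$ by $g_k$. It therefore has basis $g_k,\dots,F^{\delta_k-1}g_k$. This proves (12), and Lemma 1 shows that $\Theta_\delta$ is nonempty.

*Passage to the given indices.* By (11), the partial sums of $\delta$ are at least those of $\kappa$. Let $\eta\ne\kappa$ be any vector of nonnegative integers with this property and the same total. Let $a$ be the first index with $\eta_a>\kappa_a$, and $b$ the first with $\eta_b<\kappa_b$. Then $a<b$ and
$$\eta_a>\kappa_a\ge\kappa_b>\eta_b,$$
so Lemma 2 applies. The transfer preserves the partial-sum inequalities and decreases $\sum_i|\eta_i-\kappa_i|$. Finitely many transfers thus lead from $\delta$ to $\kappa$, and
$$\operatorname{codim}(\Theta_\delta\setminus\Theta_\kappa)\ge4. \tag{13}$$
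Since $\Theta_\delta$ is open and nonempty, $\Theta_\kappa$ is nonempty. Its complement is the zero set of the determinant of the real representation of $K_\kappa$. Theorem 3 completes the proof. ∎

*Example 2.* An observable pair with $n=3$ and $p=2$ has $\kappa=(2,1)$. For $F=\alpha I_3$, we get $h_k=\min(3,\epsilon_\alpha k)$. Three independent eigenvectors in one class can therefore be assigned exactly when $\alpha$ is nonreal. One suitable gain is (6) with $D=\operatorname{diag}(t_\alpha(\lambda),\lambda-\alpha)$.

## VII. THE MANIFOLD OF OBSERVER GAINS

We now describe the freedom left after the Jordan form has been fixed.

**Theorem 5** (*Dimension, uniqueness and connectivity*). Let $\operatorname{rank}C=p$, and let $F$ satisfy (11).

1. The set $\mathcal L(F)$ is a connected smooth embedded submanifold of $\mathbb H^{n\times p}$, of dimension
$$\sum_{\alpha,j}\frac4{\epsilon_\alpha}\,w_j(F,\alpha)\big(\epsilon_\alpha p+w_j(A_u,\alpha)-w_j(F,\alpha)\big). \tag{14}$$
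2. The gain is unique if and only if $w_j(F,\alpha)=w_j(A_u,\alpha)+\epsilon_\alpha p$ whenever $w_j(F,\alpha)>0$. For an observable pair, this means that $F$ is similar to a direct sum of $p$ copies of the companion matrix of one real polynomial.
3. If $(A,C)$ is observable, then $\mathcal L(F)$ is simply connected.

The following lemma borrows a device from the theory of commuting matrices [13]: every complex matrix commutes with one whose eigenspaces are one-dimensional.

**Lemma 3** (*Singular matrices do not separate*). Let $\mathcal W\subset\mathbb H^{n\times n}$ be a real subspace containing $\operatorname{Hom}(F,F)$. Its singular members form a set of codimension at least two in $\mathcal W$.

*Proof.* The complex adjoint
$$\chi(X'+X''\mathbf j)=\begin{bmatrix}X'&X''\\-\overline{X''}&\overline{X'}\end{bmatrix}$$
is a real algebra embedding that doubles ranks [8]. Moreover,
$$\mathbb C^{2n\times2n}=\chi(\mathbb H^{n\times n})\oplus\mathbf i\,\chi(\mathbb H^{n\times n}).$$
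Taking the commutator with $\chi(F)$ preserves both summands. Hence the complexification $\mathcal W_{\mathbb C}=\chi(\mathcal W)\oplus\mathbf i\chi(\mathcal W)$ contains every complex matrix commuting with $\chi(F)$.

In a Jordan basis of $\chi(F)$, replace the eigenvalues of the individual blocks by pairwise distinct numbers. The resulting matrix $Q$ commutes with $\chi(F)$ and has one-dimensional eigenspaces. Every nonzero member of the complex plane spanned by $I$ and $Q$ therefore has nullity at most one.

Let $\Sigma\subset\mathcal W_{\mathbb C}$ be the algebraic cone of matrices of nullity at least two. It meets this plane only at zero. A homogeneous polynomial of positive degree has a nonzero zero on every complex plane, so $\Sigma$ has complex codimension at least two.

If $X\in\mathcal W$ is singular, then $\chi(X)\in\Sigma$. The real points of a complex algebraic set of complex dimension $d$ have real dimension at most $d$. Applying this to the real form $\chi(\mathcal W)$ proves the lemma. ∎

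*Proof of Theorem 5.* *Manifold structure.* The similarity class of $F$ is an orbit of a real algebraic group, hence an embedded submanifold. The map $X\mapsto X^{-1}FX$ makes $GL_n(\mathbb H)$ a principal $\mathcal Z$-bundle over it.

The invertible members of the space $\mathcal X$ from the proof of Theorem 3 form a $\mathcal Z$-invariant embedded submanifold of $GL_n(\mathbb H)$. In a local trivialization, such a submanifold is the product of $\mathcal Z$ with an embedded submanifold of the base. Since $L\mapsto A-LC$ is an affine embedding, $\mathcal L(F)$ is an embedded submanifold and $\Theta_\kappa\to\mathcal L(F)$ is a principal $\mathcal Z$-bundle. Consequently,
$$\dim\mathcal L(F)=4np+\dim\operatorname{Hom}(A_u,F)-\dim\operatorname{Hom}(F,F).$$
By (3) and $n=\sum_{\alpha,j}w_j(F,\alpha)$, this equals (14).

*Connectedness.* Choose an invertible $X_0\in\mathcal X$. The space $\mathcal XX_0^{-1}$ contains $\operatorname{Hom}(F,F)$. By Lemma 3 and (G), $\Theta_\kappa$ is connected, and so is its image $\mathcal L(F)$. Taking $\mathcal W=\operatorname{Hom}(F,F)$ shows that $\mathcal Z$ is connected too.

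*Uniqueness.* A connected manifold is a point exactly when its dimension is zero. Since $h_p=n$, all terms of (14) are nonnegative, which gives the stated criterion.

For $n_u=0$, the criterion says that each eigenvalue $\alpha$ has exactly $\epsilon_\alpha p$ blocks, all of one size $m_\alpha$. Over $\mathbb H$, the companion matrix of the real polynomial $\prod_\alpha t_\alpha^{m_\alpha}$ has $\epsilon_\alpha$ blocks of size $m_\alpha$ at $\alpha$. This proves part 2.

*A chart for observable pairs.* Let $n_u=0$, so that $\theta=G$. Take $F$ in Jordan form, with the blocks at each eigenvalue ordered by decreasing size. Their number $b_\alpha$ is at most $\epsilon_\alpha p$.

Extract the rows of $G$ at the first positions of these $b_\alpha$ blocks. For real $\alpha$, call the resulting matrix $G_\alpha$ and put $\mathbb K_\alpha=\mathbb H$. For nonreal $\alpha$, obtain $G_\alpha$ by also replacing each column $r'+r''\mathbf j$ with the two complex columns $r',r''$, and put $\mathbb K_\alpha=\mathbb C$. In both cases $G_\alpha$ is a $b_\alpha\times\epsilon_\alpha p$ matrix over $\mathbb K_\alpha$.

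Let $\Omega\subset\Theta$ be the open set where all leading principal submatrices of all $G_\alpha$ are invertible. It has three properties.

(a) *Its complement has codimension at least two.* The entries of the $G_\alpha$ are independent coordinates. If the leading submatrix of order $l-1$ is invertible, the one of order $l$ is singular for exactly one value of its last diagonal entry. That entry ranges over $\mathbb C$ or $\mathbb H$.

(b) *It is contained in $\Theta_\delta$.* Fix $G\in\Omega$, $k$ and $\alpha$. Let $M$ be the coordinate subspace of the first $\min(b_\alpha,\epsilon_\alpha k)$ blocks at $\alpha$. Let $M'$ be the projection of $N_k$ to $M$; it is $F$-invariant.

With $P=t_\alpha(F)$, the quotient $M/PM$ records the first coordinate of each block. By (S) and the definition of $\Omega$, we have $M=M'+PM$. Iterating this identity gives $M'=M$, because $P$ is nilpotent on $M$. Since $N_k$ is the direct sum of its $\alpha$-parts, summing over $\alpha$ gives $\dim N_k\ge h_k$. Now apply Lemma 1 and (12).

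(c) *It is the product of a subgroup of $\mathcal Z$ with a Euclidean space.* Let $\mathcal T\subset\mathcal Z$ consist of the diagonal matrices that act on each block at $\alpha$ by a nonzero scalar from $\mathbb K_\alpha$. This group scales the rows of the $G_\alpha$ independently. On $\Omega$, Gaussian elimination gives unique factorizations
$$G_\alpha=\Delta_\alpha G_\alpha^-G_\alpha^+.$$
Here $\Delta_\alpha$ is invertible and diagonal, $G_\alpha^-$ is unit lower triangular, and $G_\alpha^+$ is unit upper trapezoidal. Thus $\Omega\cong\mathcal T\times\Omega_1$, where $\Omega_1$ is defined by $\Delta_\alpha=I$ for all $\alpha$. The free entries of the $G_\alpha^\pm$ and the remaining rows of $G$ identify $\Omega_1$ with a real vector space. These identifications are semialgebraic diffeomorphisms.

*Contracting a loop.* Since $\Theta_\kappa$ is $\mathcal T$-invariant,
$$\Omega\setminus\Theta_\kappa\cong\mathcal T\times(\Omega_1\setminus\Theta_\kappa).$$
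By (b) and (13), the closed subset $\Omega_1\setminus\Theta_\kappa$ has codimension at least four in $\Omega_1$. By (c) and (G), $\Omega_1\cap\Theta_\kappa$ is simply connected.

Take a loop in $\mathcal L(F)$. Lift it to $\Theta_\kappa$ and close the lift within the connected fiber. By (a) and (G), the resulting loop can be deformed within $\Theta_\kappa$ into $\Omega\cap\Theta_\kappa$. Removing its $\mathcal T$-component does not change its image in $\mathcal L(F)$. What remains lies in $\Omega_1\cap\Theta_\kappa$ and contracts there. This proves part 3. ∎

**Corollary 1** (*One output*). Let $(A,C)$ be observable, with $p=1$.

1. A target is attainable if and only if it has at most one block at each real eigenvalue and at most two at each nonreal one.
2. For such a target, let $m_1(\alpha)\ge m_2(\alpha)\ge0$ be the block sizes at nonreal $\alpha$. Then $\dim\mathcal L(F)=2\sum_{\alpha\notin\mathbb R}(m_1(\alpha)-m_2(\alpha))$. The gain is unique exactly for the targets reached by (1).
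3. If $F$ has $n$ distinct eigenvalue classes, $\nu$ of them nonreal, then $\mathcal L(F)$ is diffeomorphic to $(S^2)^\nu$.

*Proof.* Parts 1 and 2 follow from Theorems 4 and 5 and Remark 1. For part 3, take $F$ diagonal and complex. By (S), $\Theta_\kappa=(\mathbb H^\times)^n$. Also $\mathcal Z=(\mathbb C^\times)^\nu\times(\mathbb H^\times)^{n-\nu}$, and the quotient of $\mathbb H^\times$ by $\mathbb C^\times$ is $\mathbb{CP}^1\cong S^2$. ∎

*Remark 2.* Part 1 recovers the description of cyclic quaternionic matrices noted in [4]. Part 3 shows that the uniqueness assertion in [1, Thm. 5] must refer to the companion polynomial, as it does in [2, Thm. 5], and not to the spectrum. The gain in Example 1 is one point of a manifold $S^2\times S^2$ of gains with the same poles.

## VIII. EXAMPLES ON THE LIMITS OF CONNECTIVITY

*Example 3 (Real and complex gains).* Let $A=0$ and $C=I_2$, so that the gain set is the negative of a similarity class. Over $\mathbb R$, the class with eigenvalues $\pm\mathbf i$ is disconnected: its $(1,2)$ entry takes both signs and never vanishes. Over $\mathbb C$, the class of $J_2(0)$ consists of the matrices
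$$\begin{bmatrix}xy&-x^2\\y^2&-xy\end{bmatrix},\qquad (x,y)\ne0.$$
It is the quotient $(\mathbb C^2\setminus\{0\})/\{\pm1\}$, with fundamental group $\mathbb Z/2$.

*Example 4 (Observability is needed in Theorem 5, part 3).* For nonreal $\alpha$, let
$$A=\alpha I_2\oplus J_2(0),\qquad C=e_4^{\mathsf T},\qquad F=\begin{bmatrix}\alpha I_2&0\\I_2&\alpha I_2\end{bmatrix}.$$
Then $A_u=\alpha I_2$ and $\kappa_1=2$. Write $g_1=g'+g''\mathbf j$. The parameters and the elements of $\mathcal Z$ have the form
$$Y=\begin{bmatrix}0\\Y_0\end{bmatrix},\qquad [\,g'\ \ g''\,]=\begin{bmatrix}G_0\\G_1\end{bmatrix},\qquad Z=\begin{bmatrix}Z_0&0\\Z_1&Z_0\end{bmatrix},$$
with complex $2\times2$ blocks and $Z_0$ invertible. By (S), $K_\kappa$ is invertible exactly when $Y_0$ and $G_0$ are. Each orbit contains exactly one parameter with $G_0=I$ and $G_1=0$. Hence $\mathcal L(F)\cong GL_2(\mathbb C)$, which is connected and has fundamental group $\mathbb Z$.

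## IX. CONCLUSIONS

For any quaternionic pair with independent outputs, (11) decides whether an error Jordan form can be assigned, (9) gives all gains that assign it, and (14) counts the remaining degrees of freedom. Any two such gains are joined by a path along which the Jordan form stays fixed. For observable pairs, every closed path of this kind can also be contracted within the gain set.
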